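# The Exponent of the Number of Outliers in Metric Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In k-means with $m$ outliers in a general metric space, the optimal centers may be arbitrary points of the space, and no list of candidates is given. Feng, Zhang, Huang, Xu, and Wang [ISAAC 2019] obtained a $(6+\epsilon)$-approximation whose running time grows as $m^k$. The ratio was later reduced to $4+\epsilon$, still with a factor $m^{O(k)}$. We ask how far the exponent of $m$ can be lowered. We construct a metric space, with distances computable in polynomial time, in which $(4+\epsilon)$-approximation is W[1]-hard with $k$ and $1/\epsilon$ as parameters. Under Gap-ETH, the exponent of $m$ in this space cannot be $o(1/\epsilon)$. We complement this with a randomized $(4+\epsilon)$-approximation for every metric space that runs in $(2k/\epsilon)^{O(k)}m^{O(1/\epsilon)}n^{O(1)}$ time on $n$ points. If one extra center is allowed, the factor $m^{O(1/\epsilon)}$ disappears. All results also hold for k-median, with 2 in place of 4.

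**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Clustering with Outliers, Parameterized Approximation, Lower Bounds

## 1 Introduction

The k-median and k-means objectives measure how well $k$ centers represent a set $P$ of $n$ points in a metric space $(X,\mathbf d)$. They sum the $z$-th powers of the distances from the points to their nearest centers, where $z=1$ for k-median and $z=2$ for k-means. A few distant points can dominate either sum. Charikar *et al.* [4] therefore proposed to let a solution discard $m$ points as outliers.

We study the version in which every point of $X$ is a legal center. The space may be huge or infinite, so an algorithm can evaluate distances but cannot scan $X$. For fixed $k$, the best possible ratio is $2^z$. Trying all k-subsets of $P$ achieves it, and Cohen-Addad, Karthik, and Lee [6] proved that any smaller constant ratio is NP-hard in $\ell_\infty$, even for constant $k$ and without outliers.

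What remains is the time needed to approach this ratio. Feng *et al.* [9] sampled $O((k+m)/\epsilon)$ points with k-means++ [2] and searched the k-subsets of the sample. This gave a $(6+\epsilon)$-approximation for k-means in $O(n(\beta(k+m)/\epsilon)^k)$ time, for a constant $\beta$. Goyal, Jaiswal, and Kumar [10] reached the ratio $2^z+\epsilon$ in $n((k+m)/\epsilon)^{O(k)}$ time. Without outliers, these running times are fixed-parameter tractable in $k$ and $1/\epsilon$. However, Feng *et al.* were interested in large $m$, and for $m=n^{\Omega(1)}$ both bounds are $n^{\Omega(k)}$, like exhaustive search. To our knowledge, it was not known whether these ratios are possible with an exponent of $m$ that is independent of $k$, or whether the exponent has to grow at all.

### 1.1 Our Contributions

We show that the exponent need not grow with $k$ and that, unless W[1] is tractable, it must grow with $1/\epsilon$. Throughout, $z\in\{1,2\}$. The lower bounds come from the following unconditional reduction.

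▶ **Theorem 1.** *There is a metric space $(X,\mathbf d)$ of binary strings, with membership and distances computable in polynomial time, that has the following property. Given a set system $(U,\mathcal S)$, a positive integer $k\le|\mathcal S|$, and $\gamma=1/g$ for a positive integer $g$, one can construct an instance $(P,k,m)$ in $X$ in time polynomial in $|U|$, $|\mathcal S|$, and $g$. If some $k$ sets cover $U$, then every $(2^z+\frac{\gamma}{12k})$-approximate solution of this instance yields, in polynomial time, $k$ sets that cover more than $(1-\gamma)|U|$ elements.*

▶ **Corollary 2.** *The following hold for clustering with outliers in this space, where $L$ is the input length.*

*(i) Computing a $2^z$-approximation is W[2]-hard with parameter $k$.*

*(ii) Computing a $(2^z+\epsilon)$-approximation is W[1]-hard with parameters $k$ and $1/\epsilon$.*

*(iii) Under randomized Gap-ETH, no $(2^z+\epsilon)$-approximation runs in $f(k,\epsilon)\,m^{o(1/\epsilon)}L^{O(1)}$ time, for any function $f$.*

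The algorithm may output any centers in $X$. The space is built for the reduction, so the result concerns algorithms for general metrics. For algorithms that choose their centers from the input, as that of [9] does, the same bounds hold in $\ell_\infty$.

Refutations of ETH have recently been claimed, as reported in [3]. We have not examined them. If they are correct, then Gap-ETH is false and part (iii) is vacuous. Parts (i) and (ii) do not use ETH, and Theorem 1 shows in any case that $(2^z+\epsilon)$-approximation is as hard as covering two thirds of a universe that can be covered by $\Theta(1/\epsilon)$ sets, using that many sets.

Our second result attains the exponent in part (iii), up to a constant factor.

▶ **Theorem 3.** *Let $(P,k,m)$ be an instance in any metric space, with $m\ge1$, and let $0<\epsilon\le1$. A randomized algorithm finds, with probability at least $1/2$, at most $k$ centers in $P$ and $m$ outliers of cost at most $(2^z+\epsilon)OPT$. Its running time is*
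$$(2k/\epsilon)^{O(k)}\cdot m^{\min\{k-1,\;O(1/\epsilon)\}}\cdot n^{O(1)}.$$
*If $k+1$ centers may be used, the same cost is achieved in $(2k/\epsilon)^{O(k)}n^{O(1)}$ time.*

Here $OPT$ always refers to $k$ centers in $X$, and all hidden constants are absolute. In particular, the ratio 6 for k-means is fixed-parameter tractable in $k$ alone, for any number of outliers. Unlike in [9, 10], the dependence on $n$ is polynomial rather than linear. We have not optimized the constants.

### 1.2 Other Related Work

When the candidate centers are listed in the input, constant ratios are known in polynomial time [15]. They include $6.994+\epsilon$ for k-median with outliers [12] and $9+\epsilon$ for k-means with outliers [13]. Taking $P$ as the list loses a factor $2^z$, which gives ratios of about 14 and 36 in our setting. With such a list, Agrawal *et al.* [1] extended the ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$ of Cohen-Addad *et al.* [5] to outliers, in time exponential in $m$.

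Reductions from coverage to clustering go back to Guha and Khuller [11]. They give hardness at ratios below $2^z$, whereas our construction uses outliers to get above $2^z$. Our algorithm takes from Kumar, Sabharwal, and Sen [16] the idea of treating the largest cluster first and ignoring points near the chosen centers, which [9] also uses. Its choice between sampling from a few good candidates and exploiting many of them is in the spirit of Marx's approximation scheme for partial vertex cover [19]. Li and Svensson [17] earlier removed extra centers at a cost of $n^{O(1/\epsilon)}$ time, for k-median without outliers and by a different argument.

## 2 Preliminaries

▶ **Definition 4** (k-median/k-means with outliers). *An instance consists of a set $P$ of $n$ points in a metric space $(X,\mathbf d)$ and integers $k\ge1$ and $0\le m<n$. A solution is a set $C\subseteq X$ of at most $k$ centers together with a set $Z\subseteq P$ of $m$ outliers. Its cost is $\sum_{x\in P\setminus Z}\mathbf d(x,C)^z$, where $\mathbf d(x,C)=\min_{c\in C}\mathbf d(x,c)$. The infimum of the costs is $OPT$.*

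We write $t=n-m$ for the number of inliers. The cost of a center set is its cost with the $m$ farthest points discarded. Let $\mathbf b(x,R)=\{y\in P\mid \mathbf d(x,y)\le R\}$. In Theorem 3, a distance evaluation or arithmetic operation takes unit time.

Set Cover is W[2]-hard and Multicolored Clique is W[1]-hard, both parameterized by the solution size [7]. Gap-ETH states that, for some constant $\eta>0$, no $2^{o(N)}$-time algorithm distinguishes satisfiable 3-CNF formulas on $N$ variables from those in which every assignment violates an $\eta$ fraction of the clauses. We use it only through the following result.

▶ **Theorem 5** ([18, Corollary 2]). *Assume randomized Gap-ETH. For every constant $\eta>0$ and every function $f$, no $f(k)N^{o(k)}$-time algorithm approximates Max k-Coverage on inputs of size $N$ within a factor $1-1/e+\eta$, even under the promise that $k$ sets cover the universe.*

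## 3 Lower Bounds for Clustering with Outliers in Metric Space

### 3.1 The Construction

We represent each set by a large group of points, and each element by a single point. Serving a group from one of its own points costs almost exactly $2^z$ times as much as serving it from its ideal center. A solution that places its centers in $k$ groups then pays extra for the elements they fail to cover. A center placed at an element can avoid this payment, because it may serve points of other groups instead. But it takes one center away from the groups, and this increases the cost by a fraction of order $1/k$.

Let $I=(U,\mathcal S,k,\gamma)$ be as in Theorem 1, and put $\theta=\gamma/2\le1/2$. We first replace every element by $4kg$ copies. This preserves covered fractions and ensures $\theta|U|\ge 2k$.

For each $S\in\mathcal S$, create a *group* $A_S$ of $3|U|$ new points. Set
$$P=U\cup\bigcup_{S\in\mathcal S}A_S,\qquad t=(3k+1)|U|,\qquad m=|P|-t.$$
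Let $\alpha(x)=1-\theta$ for group points and $\alpha(x)=1+\theta$ for elements. Define a weighted graph $H_I$ as follows.

- For each $S$, any two distinct points $x,y\in A_S\cup S$ are joined by an edge of length $\alpha(x)+\alpha(y)$.
- For each family $\mathcal F$ of $k$ sets that covers $U$, and each $S\in\mathcal F$, there is an additional vertex $(\mathcal F,S)$, called a *hub*. It is joined to every $x\in A_S\cup S$ by an edge of length $\alpha(x)$.

The space $X$ consists of the vertices of the disjoint union of all graphs $H_I$. A vertex is encoded by $I$ and its name in $H_I$. The distance $\mathbf d$ is the minimum of 4 and the shortest-path distance, and is therefore a metric.

A hub in the interior of a shortest path can be bypassed, since its two neighbors on the path are joined by an edge of the same total length. Hence the distance between two vertices can be computed in the subgraph induced by them and $P$. Checking that a string names a hub amounts to checking a given cover. Thus membership and distances are computable in polynomial time. The set $P$ can be written down without knowing whether any hub exists.

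### 3.2 Analysis

Define $Y=|U|\left(3k(1-\theta)^z+(1+\theta)^z\right)$, and note that $Y<6k|U|$.

▶ **Lemma 6.** *If $k$ sets cover $U$, then $OPT\le Y$.*

**Proof.** Let $\mathcal F$ be a cover consisting of $k$ distinct sets. Open the hubs $(\mathcal F,S)$ for $S\in\mathcal F$. They serve $3k|U|$ group points within distance $1-\theta$ and all elements within distance $1+\theta$. ◀

▶ **Lemma 7.** *Let $C\subseteq X$ be a set of at most $k$ centers that contains no hub of $H_I$ and has cost less than $2^zY+\theta|U|$. Then its centers lie in $k$ distinct groups, and the corresponding sets cover more than $(1-\gamma)|U|$ elements.*

**Proof.** Every edge within $P$ either lies inside a group and has length $2-2\theta$, or is incident to an element and has length at least 2. Hence distinct points of $P$ are at distance at least $2-2\theta$, and at least 2 unless they share a group. A path within $P$ from $A_S$ to a point outside $A_S\cup S$ has an element in its interior, so its endpoints are at distance 4. A center outside $H_I$ is at distance 4 from all of $P$.

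Suppose the conclusion fails. In both cases below, we count a point that is itself a center as if it were at distance $2-2\theta$ or 2. We correct for this by subtracting $2^zk$.

**Case (1): at most $k-1$ groups contain a center.** All non-center points outside these groups are at distance at least 2 from $C$. The cost is therefore at least
$$2^z|U|\left(3(k-1)(1-\theta)^z+4\right)-2^zk.$$
The expression in parentheses exceeds $Y/|U|$ by $4-3(1-\theta)^z-(1+\theta)^z$. This equals $2\theta$ for $z=1$ and $4\theta(1-\theta)$ for $z=2$.

**Case (2): the centers lie in $k$ distinct groups, whose sets cover at most $(1-\gamma)|U|$ elements.** All points other than these groups and the covered elements are at distance 4. The cost is at least
$$2^z|U|\left(3k(1-\theta)^z+1-\gamma+2^z\gamma\right)-2^zk.$$
The expression in parentheses exceeds $Y/|U|$ by $\theta$ for $z=1$ and by $4\theta-\theta^2$ for $z=2$.

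In both cases the excess is at least $\theta$. Since $\theta|U|\ge2k$, the cost is at least $2^z(Y+\theta|U|-k)\ge2^zY+\theta|U|$, a contradiction. ◀

**Proof (of Theorem 1).** By Lemma 6, the given solution has cost at most
$$\left(2^z+\frac{\gamma}{12k}\right)Y<2^zY+\theta|U|.$$
If it contains a hub of $H_I$, the name of that hub contains a cover. Otherwise, Lemma 7 provides the required sets. ◀

The map $v\mapsto(\mathbf d(v,p))_{p\in P}$ into $\ell_\infty$ preserves distances within $P$ and increases no distance. Lemma 6 therefore holds for the image of $P$, and Lemma 7 holds for centers chosen from it. This proves the remark about $\ell_\infty$ in Section 1.1.

**Proof (of Corollary 2).** For (i), take $\gamma=1/|U|$ for the original universe $U$. If a cover by $k$ sets exists, Theorem 1 finds one.

For (iii), take $\gamma=1/3$ and $\epsilon=1/(36k)$. Both $m$ and $L$ are polynomial in the size $N$ of the set system. The assumed algorithm would cover more than $2/3$ of the universe in $f(k,\epsilon)N^{o(k)}$ time. Since $2/3>1-1/e$, this contradicts Theorem 5.

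For (ii), we use a standard coding gadget in the style of [8, 14]. Take a Multicolored Clique instance with color classes $V_1,\dots,V_q$. We may assume that there is an edge between every two classes. Identify the vertices with distinct nonzero vectors of $\mathbb F_2^p$, with $p$ as small as possible. Call each color and each unordered pair of colors a *type*, and let $k=q+\binom q2$ be the number of types.

For each $y\in\mathbb F_2^p$, the universe has an element $(\tau,y)$ for every type $\tau$, and an element $(i,j,y)$ for every ordered pair of distinct colors. Thus $|U|\le3k2^p$. There are two kinds of sets.

- A vertex $u\in V_i$ covers all elements of type $i$, and all $(i,j,y)$ with $\langle u,y\rangle=1$.
- An edge $uv$, with $u\in V_i$ and $v\in V_j$, covers all elements of type $\{i,j\}$, all $(i,j,y)$ with $\langle u,y\rangle=0$, and all $(j,i,y)$ with $\langle v,y\rangle=0$.

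The vertices and edges of a multicolored clique cover $U$. Suppose there is no such clique, and choose any $k$ sets. If they miss a type, then $2^p$ elements are uncovered. Otherwise there is exactly one set of each type. For some $i$ and $j$, the chosen vertex $u\in V_i$ then differs from the endpoint $u'\in V_i$ of the chosen edge of type $\{i,j\}$. The vectors $u$ and $u'$ are linearly independent, so $\langle u,y\rangle=0$ and $\langle u',y\rangle=1$ for a quarter of all $y$. The corresponding elements $(i,j,y)$ are uncovered.

In either case, at least $|U|/(12k)$ elements are uncovered. Theorem 1 with $\gamma=1/(12k)$ now decides the clique instance from a $(2^z+\frac1{144k^2})$-approximation. ◀

## 4 Clustering with an Exponent Independent of k

We assume $t>k$, since otherwise a solution of cost zero is immediate. Set
$$\delta=1/\lceil100/\epsilon\rceil,\qquad \mu=\delta/k,\qquad h=\min\{k-1,\,400/\delta\},\qquad \pi=\frac{\mu^9}{12\log_2(4n)}.$$

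### 4.1 The Algorithm

The algorithm guesses at most $h+1$ centers and samples the others one at a time. To find a center for a cluster, it guesses the size and cost of the cluster approximately, ranks the points by how many points they can serve at that cost, and samples from the top of the ranking.

If the points near the true center are all at the top, we have a good chance of sampling one of them. Otherwise, every point at the top can serve a replacement cluster that is just as large. The replacement may overlap other clusters, and the overlap must be made up with unused points. We show that this can be expensive only near balls that contain many outliers. The initial guesses deal with these balls.

Distances are charged through a *price function*. For radii $0<F\le F'$, define
$$w_F(\ell)=\begin{cases}\ell^z&\ell<F/(1+\delta),\\ \infty&\text{otherwise,}\end{cases}\qquad
w_{F,F'}(\ell)=\begin{cases}\ell^z&\ell<F/2,\\ (1.8\ell)^z&F/2\le\ell\le0.55F',\\ \infty&\text{otherwise.}\end{cases}$$
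Both functions are nondecreasing and at least $\ell^z$. Figure 1 gives the algorithm, in which $B$ is a guess of the optimal cost.

---

**Algorithm Find-centers**$(P,k,m,\epsilon)$

1. **for** each $B=2^i\,\mathbf d(x,y)^z$, with distinct $x,y\in P$ and an integer $-2\le i\le\lceil\log_2n\rceil+1$, **do** steps 2–5;
2. let $\lambda=\frac{\delta}{20}(B/m)^{1/z}$, and greedily find a maximal set $N\subseteq P$ with pairwise distances greater than $\lambda$; **if** $|N|>k+1601m/\delta^2$, skip this $B$;
3. let $\mathcal R$ consist of the positive distances in $P$ and the numbers $(5B/i)^{1/z}$ for $i=1,\dots,m$;
4. **for** each price function $w$ with radii in $\mathcal R$, and each $C_0=\{q\}\cup A$ with $q\in P$, $A\subseteq N$, and $|A|\le h$, run step 5 independently $\lceil\pi^{-k}\rceil$ times;
5. start with $C=C_0$, perform $C\leftarrow C\cup\{\textbf{Sample}(C,w,B)\}$ exactly $k-|C_0|$ times, and record $C$;
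6. **return** the recorded set of smallest cost.

**Algorithm Sample**$(C,w,B)$

1. choose $s\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ and $\beta\in\{0,\mu B,2\mu B,\dots,5B\}$ independently and uniformly;
2. let $r=(\mu^2B/s)^{1/z}$ and $P'=\{x\in P\mid\mathbf d(x,C)>r\}$;
3. **for** each $c\in P'$, greedily find a largest set $S_c\subseteq\{x\in P\mid w(\mathbf d(x,c))\le\mathbf d(x,C)^z\}$ with $\sum_{x\in S_c}w(\mathbf d(x,c))\le\beta$;
4. let $G$ consist of the $\min\{s/\mu^7,|P'|\}$ points $c\in P'$ with the largest $|S_c|$;
5. **return** a uniformly random point of $G$, or any point of $P$ if $G=\emptyset$.

**Figure 1** The algorithm for k-median and k-means with outliers.

---

### 4.2 Analysis

Fix a solution of cost $\Delta\le(1+\delta)OPT$, with outlier set $Z$, clusters $P_1,\dots,P_k$, and centers $o_1,\dots,o_k\in X$. Since $t>k$, we may assume that all clusters are nonempty. From now on, "inlier" and "outlier" refer to this solution.

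If $D>0$ is the largest diameter of a cluster, then $D^z/4\le\Delta\le2nD^z$. The algorithm therefore tries a value $B$ with $\Delta\le B\le2\Delta$, and we fix this value. The set $N$ contains at most $m$ outliers, at most $k$ points within distance $\lambda/2$ of the centers $o_j$, and at most $\Delta/(\lambda/2)^z\le1600m/\delta^2$ other points. So this $B$ is not skipped.

Let $a_j$ be the $\lceil\delta|P_j|\rceil$-th smallest distance from $o_j$ to a point of $P_j$. Let $I_j$ be the set of points of $P_j$ within distance $a_j$ of $o_j$, so that $|I_j|\ge\delta|P_j|$. For $x\in P_j$, put
$$d_x=\max\{\mathbf d(x,o_j),a_j\},\qquad e_x=d_x+a_j.$$
By the triangle inequality,
$$\mathbf d(x,y)\le e_x\le2d_x\qquad\text{for all }x\in P_j,\ y\in I_j. \tag{1}$$
Fewer than $\delta|P_j|$ points of $P_j$ are closer to $o_j$ than $a_j$, and each of the others contributes at least $a_j^z$ to $\Delta$. Hence
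$$\bar\Delta:=\sum_{x\in P\setminus Z}d_x^z\le\frac{\Delta}{1-\delta}. \tag{2}$$

The analysis maintains a set of $t$ points. Some are served by the chosen centers, and the others are waiting for a center.

▶ **Definition 8.** *Fix a price function $w$. A* state *consists of a nonempty set $C\subseteq P$, an index set $J\subseteq\{1,\dots,k\}$, and pairwise disjoint sets $T\subseteq P$ and $Q_j\subseteq P_j$ $(j\in J)$ of total size $t$. The points in the sets $Q_j$ are* pending. *The* charge *of a point is $\omega_x=\mathbf d(x,C)^z$ if $x\in T$, and $\omega_x=w(e_x)$ if $x$ is pending. The* potential *$\Psi$ is the sum of all charges.*

*A ball $\mathbf b(x,R)$ with $x\in P$ is* crowded *if $|Z\cap\mathbf b(x,R)|\cdot R^z\ge5B$. A state is* safe *if, whenever $\mathbf b(x,(1+\delta)\ell)$ is crowded,*
$$\ell^z+((2+\delta)\ell)^z\le\begin{cases}2w(\ell)&\text{in all cases,}\\ w(\ell)+w(e_x)&\text{if $x$ is pending.}\end{cases} \tag{3}$$

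Safety depends only on $w$ and the set of pending points, and it is preserved when this set shrinks. If $J=\emptyset$, then $C$ has cost at most $\Psi$. We first show that one of the initial guesses gives a safe state of small potential. We then show that each call to Sample can remove an index from $J$ at almost no cost.

▶ **Lemma 9.** *For one of the pairs $(w,C_0)$ tried by the algorithm, there is a safe state with center set $C_0$, with $|C_0|+|J|\le k$, and with $\Psi\le(2^z+14\delta)\Delta$. If $|C_0|+|J|\le k+1$ is allowed, one can take $|C_0|=1$.*

**Proof.** Let $F$ be the smallest radius of a crowded ball. Let $F'\ge F$ be the smallest radius of a crowded ball centered in $\bigcup_jI_j$. Both exist because $m\ge1$. At a smallest radius, either a point lies on the boundary of the ball or the defining inequality is tight. Hence $F,F'\in\mathcal R$. Moreover, $F^z\ge5B/m$, so $\lambda\le\delta F/20$.

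By (2) and $\delta\le1/100$, we have
$$M:=\left(2^z(1+\delta)^z+\delta\right)\bar\Delta\le(2^z+14\delta)\Delta\le5B. \tag{4}$$
It suffices to construct a safe state with $\Psi\le M$. Call $P_j$ *wide* if $a_j>F/20$.

**Case (1): at least $400/\delta$ clusters are wide.** We give up one wide cluster and put a center in a crowded ball instead. Let $P_l$ be the wide cluster that minimizes $\sum_{x\in P_l}d_x^z$. Then
$$|P_l|F^z\le400\sum_{x\in P_l}d_x^z\le\delta\bar\Delta.$$
Choose a crowded ball $\mathbf b(q,F)$, and set
$$w=w_F,\quad C_0=\{q\},\quad J=\{1,\dots,k\}\setminus\{l\},\quad Q_j=\{x\in P_j\mid e_x<F/(1+\delta)\}.$$
Let $\nu$ be the number of inliers that are not pending. Each of them outside $P_l$ satisfies $F\le2(1+\delta)d_x$, and each pending point has charge $e_x^z\le(2d_x)^z$. Therefore
$$\nu F^z+\sum_{x\text{ pending}}\omega_x\le M.$$
In particular $\nu F^z\le5B$, so $\mathbf b(q,F)$ contains at least $\nu$ outliers. Let $T$ consist of $\nu$ of them. This gives a state with $\Psi\le M$. If $\mathbf b(x,(1+\delta)\ell)$ is crowded, then $(1+\delta)\ell\ge F$ and $w(\ell)=\infty$. So the state is safe.

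If an extra center is allowed, the same construction works with $J=\{1,\dots,k\}$ and no cluster given up, whatever the number of wide clusters. This proves the last sentence of the lemma.

**Case (2): fewer than $400/\delta$ clusters are wide.** We guess centers for all wide clusters. Choose a crowded ball $\mathbf b(q,F')$ with $q\in I_l$ for some $l$. For each wide cluster $P_j$ with $j\ne l$, put into $A$ a point of $N$ within distance $\lambda\le\delta a_j$ of some point of $I_j$. Then $|A|\le h$. By (1), every point $x$ of $P_l$ or of a wide cluster is within distance $(2+\delta)d_x$ of $C_0=\{q\}\cup A$. Put all these points into $T$.

Let $J$ index the remaining clusters, so that $|C_0|+|J|\le k$. Set $w=w_{F,F'}$ and $Q_j=\{x\in P_j\mid2d_x<F'\}$. A point $x\in Q_j$ satisfies $e_x<F'/2+F/20\le0.55F'$. If also $e_x\ge F/2$, then $a_j\le e_x/10$, and so $1.8e_x\le2d_x$. Thus every pending point has charge at most $(2d_x)^z$.

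Let $\nu$ be the number of inliers that are neither pending nor in $T$. Each of them satisfies $F'\le2d_x$, so $\nu F'^z\le2^z\bar\Delta\le5B$. We can therefore add $\nu$ outliers of $\mathbf b(q,F')$ to $T$. This gives a state with $\Psi\le(2+\delta)^z\bar\Delta\le M$.

To verify safety, let $\mathbf b(x,(1+\delta)\ell)$ be crowded, so that $\ell\ge F/(1+\delta)$. We may assume $\ell\le0.55F'$, since otherwise $w(\ell)=\infty$. Then $w(\ell)=(1.8\ell)^z$. If $x\in Q_j$, take any $y\in I_j$. By (1), the ball $\mathbf b(y,(1+\delta)\ell+e_x)$ contains the crowded ball around $x$, and is therefore crowded. The definition of $F'$ gives
$$e_x\ge F'-(1+\delta)\ell\ge\left(\tfrac{20}{11}-1-\delta\right)\ell\ge0.8\ell\ge F/2.$$
Hence $w(e_x)\ge(1.44\ell)^z$. Both parts of (3) now follow from $1+2.01^z\le1.8^z+1.44^z$, which holds for $z=1,2$. ◀

▶ **Lemma 10.** *Consider a safe state with $J\ne\emptyset$, $|C|\le k$, and $\Psi\le5B$. Let $c$ be the output of Sample$(C,w,B)$. With probability at least $\pi$, there is a safe state with center set $C\cup\{c\}$, with $|J|-1$ indices, and with potential at most $\Psi+8\mu B$.*

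**Proof.** Let $j\in J$ maximize $|P_j|$. This is the index we remove. First move to $T$ every $x\in Q_j$ with $\mathbf d(x,C)^z<w(e_x)$, which does not increase the potential. Let $Q$ be the rest of $Q_j$, and let $\omega(Q)\le5B$ be its total charge. With probability at least $\mu/(6\log_2(4n))$, the guesses satisfy
$$|P_j|\le s<2|P_j|,\qquad\omega(Q)\le\beta\le\omega(Q)+\mu B.$$
Fix such guesses. It remains to show that $c$ succeeds with probability at least $\mu^8/2$. No point becomes pending below, so all new states are safe.

**Case (1): $I_j\not\subseteq P'$.** By (1), every $x\in Q$ has $\mathbf d(x,C)\le e_x+r$. Move $Q$ to $T$. Since $(e_x+r)^z\le(1+\mu)e_x^z+2r^z/\mu$, the potential grows by at most $5\mu B+2sr^z/\mu=7\mu B$, whichever $c$ is returned.

**Case (2): $I_j\subseteq G$.** We have $c\in I_j$ with probability at least $\delta|P_j|\mu^7/s\ge\mu^8/2$. In that event, (1) shows that moving $Q$ to $T$ does not increase the potential.

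In the remaining cases, some $y\in I_j$ lies in $P'\setminus G$, and so $|G|=s/\mu^7$. Every $x\in Q$ satisfies $w(\mathbf d(x,y))\le w(e_x)\le\mathbf d(x,C)^z$, and $\omega(Q)\le\beta$. Thus $Q$ is a feasible choice for $S_y$. Since $y$ was not selected for $G$,
$$|S_c|\ge|Q|\qquad\text{for every }c\in G. \tag{5}$$
Let $W=T\cup\bigcup_{i\in J\setminus\{j\}}Q_i$, and note that $|W|=t-|Q|$. Each point of $T\cap G$ has charge greater than $r^z$, and each $Q_i$ has at most $s$ points. Therefore
$$|W\cap G|\le5B/r^z+ks\le6s/\mu^2. \tag{6}$$
Let $K=s/\mu^3$, which is an integer, and let $O=\{o_1,\dots,o_k\}$.

**Case (3): at least $K/2$ points of $G$ are within distance $r$ of $O$.** Some $o_i$ has at least $K/(2k)\ge50s/\mu^2$ points of $G$ within distance $r$. With probability at least $\mu^4/(2k)$, the point $c$ is one of them. By (6), at least $s$ of them lie outside $W$. Discard $Q$ and add $|Q|$ of these points to $T$. The potential grows by at most $s(2r)^z\le4\mu^2B$.

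**Case (4): fewer than $K/2$ points of $G$ are within distance $r$ of $O$.** For $v\in X$, let $\rho(v)$ be the $K$-th smallest distance from $v$ to a point of $G$. For all $v,v'\in X$,
$$\rho(v)\le\rho(v')+\mathbf d(v,v'),\qquad\Pr[\mathbf d(v,c)<\rho(v)]\le K/|G|=\mu^4. \tag{7}$$

▷ **Claim 11.** *If $x\in P$ and $R\ge\max\{\rho(x),r\}$, then $\mathbf b(x,R)$ is crowded.*

**Proof.** The ball contains at least $K$ points of $G$. More than $K/2$ of them are farther than $r$ from $O$, and at most $\Delta/r^z\le s/\mu^2$ of those are inliers. So the ball contains at least $K/2-s/\mu^2\ge5s/\mu^2=5B/r^z$ outliers. ◁

Consider the two events

- (E1) $\mathbf d(v,c)\ge\rho(v)$ for every $v\in C\cup O$;
- (E2) the points $x\in W$ with $\mathbf d(x,c)<\rho(x)$ have total charge at most $20\mu^4B$.

By (7), the first fails with probability at most $2k\mu^4\le1/4$. By (7) and Markov's inequality, the second fails with probability at most $1/4$. Assume that both hold.

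Using (5), choose $S\subseteq S_c$ with $|S|=|Q|$. For each $x\in S\cap W$, choose a point $y_x\in G\setminus(W\cup S)$ with $\mathbf d(x,y_x)\le\rho(x)$. These points can be chosen distinct, because $K\ge|W\cap G|+2s$ by (6). Discard $Q$, remove $S$ from the other pending sets, and add $S$ and all the points $y_x$ to $T$. The new state contains $|W\cup S|+|S\cap W|=t$ points, as required.

For $x\in S$, write $\ell=\mathbf d(x,c)$. If $x\notin W$, its new charge is at most $\ell^z\le w(\ell)$. If $x\in W$, the new charges of $x$ and $y_x$ sum to at most
$$\sigma_x=\ell^z+(\ell+\rho(x))^z,$$
and they replace the old charge $\omega_x$. There are three possibilities.

*(a) $\rho(x)\le(1+\delta)\ell$ and $\ell\le r$.* Then $\sigma_x\le6r^z$.

*(b) $\rho(x)\le(1+\delta)\ell$ and $\ell>r$.* By Claim 11, the ball $\mathbf b(x,(1+\delta)\ell)$ is crowded. If $x$ is pending, then $\omega_x=w(e_x)$. If $x\in T$, then $\omega_x\ge w(\ell)$ by the definition of $S_c$. In both cases, (3) gives $\sigma_x\le w(\ell)+\omega_x$.

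*(c) $\rho(x)>(1+\delta)\ell$.* Let $v$ be the point of $C$ nearest to $x$ if $x\in T$, and let $v=o_i$ if $x\in Q_i$. Then $u=\mathbf d(x,v)$ satisfies $u^z\le\omega_x$. By (7) and (E1),
$$\rho(x)\le\rho(v)+u\le\mathbf d(v,c)+u\le\ell+2u.$$
It follows that $\ell<2u/\delta$ and $\ell+\rho(x)\le5u/\delta$, so $\sigma_x\le30\,\omega_x/\delta^2$. Every point of this kind is counted in (E2).

Summing over $S$, the potential grows by at most
$$\sum_{x\in S}w(\mathbf d(x,c))-\omega(Q)+6sr^z+\frac{30}{\delta^2}\cdot20\mu^4B\ \le\ \mu B+606\mu^2B\ \le\ 8\mu B,$$
where we used $\mu\le\delta\le1/100$. This happens with probability at least $1/2$, which completes Case (4). ◀

**Proof (of Theorem 3).** Start from the state of Lemma 9, and apply Lemma 10 to the first $|J|\le k-|C_0|$ calls of Sample. As long as the calls succeed, the potential is at most
$$(2^z+14\delta)\Delta+8k\mu B\le(2^z+30\delta)\Delta\le5B,$$
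so Lemma 10 remains applicable. With probability at least $\pi^k$, we reach a state with $J=\emptyset$. Further centers cannot increase the cost, so the recorded set has cost at most
$$(2^z+30\delta)(1+\delta)OPT\le(2^z+\epsilon)OPT.$$
One of the $\lceil\pi^{-k}\rceil$ runs succeeds with probability at least $1-1/e$.

There are $n^{O(1)}$ choices of $B$, $w$, and $q$, and at most $(|N|+1)^h\le(2k/\epsilon)^{O(k)}m^h$ choices of $A$. Each run takes $n^{O(1)}$ time. Since $(\ln 4n)^k\le k!\cdot4n$, we have $\pi^{-k}\le(2k/\epsilon)^{O(k)}n$. This gives the stated running time.

If $k+1$ centers are allowed, we try only $A=\emptyset$ and call Sample $k$ times in each run. The last part of Lemma 9 gives the same guarantee on the cost, and the factor $m^h$ is not needed. ◀
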